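# Recombination in the Search for Less Discriminatory Algorithms: 2 ln T Gaussian Retrainings Are Worth T

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that is expected to look for a less discriminatory algorithm (LDA) can retrain its model $t$ times and keep the best result. Hays, Laufer, Barocas and Raghavan (2025) show how to certify such a search. But the chance that one more retraining does better falls only like $1/t$, so a challenger with a larger budget will usually find an alternative.

We show that a firm can do exponentially better by combining the models it has trained. Suppose the weights or scores of a retrained model are jointly Gaussian, with unknown mean and covariance, in any dimension. We prove that for *every* objective, with high confidence, the best of a fixed list of affine combinations of $t$ models is beaten by a new model with probability at most $e^{-(1/2-o(1))t}$. Thus $(2+o(1))\ln T$ trainings match the best of $T$. No procedure needs fewer, and we determine the minimax number of trainings to second order. The proof compares an arbitrary search problem with the largest eigenvalue of a random matrix. We derive an anytime-valid stopping rule and a finite-data guarantee, and we prove exponential savings for several classes of non-Gaussian pipelines.

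## 1 Introduction

Disparate impact doctrine can expose a lender, employer or landlord to liability for passing over an alternative that would serve its purposes with less harm to a protected group. Training procedures are random, and two runs of one procedure often yield equally accurate models with different disparities (Black et al., 2022). Black et al. (2024) argue on this basis that firms should search for LDAs. The standard objection is that such a search has no natural end.

Hays et al. (2025) answer the objection with a stopping rule. The firm retrains, keeps the least discriminatory model so far, and stops once it can show, at confidence $1-\delta$, that another run is worth less than its cost $\gamma$. Their certificate rests on a bound of order $\log(t/\delta)/t$ on the probability that the next model beats the first $t$.

For a firm that deploys one of the models it trained, this rate is right up to the logarithm. By symmetry, and barring ties, a challenger who retrains $T$ times beats a firm that retrained $t$ times with probability $T/(t+T)$. The certificate shows that a better model is not worth the firm's effort, but it leaves such a model within easy reach.

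In this paper, we ask how many models a sufficient search must train if the firm may use them however it likes.

**Our contributions.** We answer this question when the trained model, viewed as a vector of weights or scores, is Gaussian across retrainings. Its mean and covariance are unknown, and its dimension may be far too large for either to be estimated. The objective is an arbitrary function of the model. The assumption therefore places no restriction on the distribution of disparate impact, and keeping the best trained model still requires about $\ln(1/\delta)/\gamma$ trainings.

Our main results (Theorems 3.2 and 3.5) show that the least sufficient number of trainings, over all procedures, satisfies
$$
\sqrt{t^*(\gamma,\delta)}=z_\gamma+\frac{z_\delta}{\sqrt2}+o(1)\qquad(\gamma\to0),
$$
where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal distribution. In particular, $t^*\sim2\ln(1/\gamma)$. An optimal procedure searches over combinations of the trained models whose weights sum to one and whose squared weights also sum to one.

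For scale, take $t=60$ and $\delta=0.05$. If the firm keeps its best trained model, the smallest valid bound on the probability of improvement is $1-0.05^{1/60}\approx0.049$. Under the Gaussian assumption, our bound for the same sixty models is about $10^{-9}$. (This figure uses the Tracy–Widom approximation to a universal quantile.)

The saving is in training, which is the cost that Hays et al. model. Combinations must still be evaluated, although this can be done from stored scores. For any $a>1$, we show that $O(\log(1/\gamma))$ trainings and $\lceil\gamma^{-a}\rceil$ evaluations suffice.

We also give a stopping algorithm and a finite-data guarantee that needs no assumption on selection effects. Finally, we treat non-Gaussian pipelines. For ensembles of independent components, such as random forests, two trainings match the best of $T$ up to $O(\log T)$ components, whatever their distribution.

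**Related work.** Other work on LDAs solves for the least discriminatory linear model (Gillis et al., 2024) or tests whether a model lies on the fairness–accuracy frontier (Liu et al., 2026). We follow Hays et al. in treating training as a black box.

The combinations we use are not new. They underlie gradual deformation in geostatistics (Hu, 2000, 2002) and, in centered form, elliptical slice sampling (Murray et al., 2010). For *linear* objectives, the advantage of combining samples over selecting one is familiar from evolution strategies (Arnold, 2006) and from the boosting attack of Blum and Hardt (2015). Our contribution is a sharp guarantee for all objectives.

Geometrically, we show that a random $t$-dimensional ellipsoid is likely to meet any given set of Gaussian measure $e^{-(1/2-\epsilon)t}$. Amelunxen et al. (2014) give sharp thresholds for a random subspace to meet a convex cone. Klartag and Regev (2011) show that subspaces of half the ambient dimension sample arbitrary sets well. We know of no earlier sharp, dimension-free threshold for arbitrary sets. Our result also contrasts with sample amplification: producing even one additional jointly convincing sample from a Gaussian with unknown mean in $\mathbb R^d$ requires order $\sqrt d$ samples (Axelrod et al., 2020).

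Our proof builds on Borell's (1985) noise stability theorem and its multivariate forms (Isaksson and Mossel, 2012; Neeman, 2014), which assume non-negative correlations. We use the method of Mossel and Neeman (2015) and Neeman (2014), in the martingale language of Eldan (2015). The additional steps are to dominate correlations of either sign and to find a dominating process that loses nothing asymptotically.

**Organization of the paper.** Section 2 sets out the model, Section 3 states the results, and Section 4 discusses their limits. Proofs are in Appendix A.

## 2 Setting and model

**Data and utility.** We identify a model with a vector $x\in\mathbb R^d$, such as its weights or its table of scores on all possible inputs. Its population loss is $Q(x)$, where $Q:\mathbb R^d\to[0,1]$ is any Borel function. For an LDA search, let $\Delta(x)$ be the absolute gap in selection rates between two groups, $R(x)$ the error rate, and $r_0$ the largest acceptable error. We then take
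$$
Q(x)=\begin{cases}\Delta(x)&\text{if }R(x)\le r_0,\\ 1&\text{otherwise.}\end{cases}\tag{1}
$$
Further groups and business constraints can be included in the same way.

**Model distribution.** Conditional on the training data, retraining yields iid models $X_1,X_2,\dots$ from an unknown distribution $P$. Until Section 3.5 we make the following assumption.

**Assumption 2.1 (Gaussian retraining).** $P$ is Gaussian, possibly with singular covariance.

The assumption holds exactly when training is affine in Gaussian randomness. One example is least-squares or kernel regression with Gaussian initialization, label perturbations or gradient noise. It holds in the limit for regular parametric models under resampling, for the scores of a random forest as the number of trees grows, and for wide networks under squared loss (Lee et al., 2019).

Some assumption is needed to beat the $1/t$ rate. If a pipeline returns one hidden good model with probability just above $\gamma$, and a fixed bad model otherwise, then every procedure needs about $\ln(1/\delta)/\gamma$ runs. Luo and Barber (2024) prove related limits for black-box evaluation.

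**Recombination.** For $t\ge2$, define
$$
\mathcal S_t=\Big\{c\in\mathbb R^t:\ \sum_i c_i=1,\ \sum_i c_i^2=1\Big\},\qquad X_c=\sum_{i=1}^t c_iX_i .
$$
Under Assumption 2.1, each $X_c$ with fixed $c\in\mathcal S_t$ has distribution exactly $P$. Forming it requires neither training nor knowledge of $P$. The protected attribute is used only to compare candidates, as in an ordinary search.

A *menu* is a finite subset of $\mathcal S_t$. We fix a menu $\mathcal C_t$ that contains the coordinate vectors and comes within Euclidean distance $1/t$ of every point of $\mathcal S_t$. The best loss after $t$ trainings is
$$
U_t=\min_{c\in\mathcal C_t}Q(X_c).
$$

**Certifying a sufficient search.** As in Hays et al., the improvement probability and the marginal gain of retraining are
$$
p(u)=\Pr(Q(X)<u),\qquad g(u)=\mathbb E\,(u-Q(X))^+,\qquad X\sim P.
$$
Note that $g(u)\le u\,p(u)$ for $u\ge0$.

A *procedure with budget $t$* draws $X_1,\dots,X_t$, evaluates $Q$ at finitely many adaptively chosen points of $\mathbb R^d$, and returns any point $\hat X$. It may be randomized. It is *$(\gamma,\delta)$-sufficient* if
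$$
\Pr\big(g(Q(\hat X))>\gamma\big)\le\delta
$$
for every $d$, every Gaussian $P$ and every $Q$. For $\gamma,\delta\in(0,1)$, let $t^*(\gamma,\delta)$ be the least budget of such a procedure.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

## 3 Adaptive Stopping with Recombined Models

We begin with linear objectives, where the answer can be computed directly. Section 3.2 shows that no objective is asymptotically harder and gives the stopping algorithm. Section 3.3 gives the matching lower bound. Section 3.4 accounts for finite test data, and Section 3.5 relaxes Assumption 2.1.

### 3.1 The linear regime

Suppose $Q$ is a decreasing function of one linear functional of the model. The standardized values $\xi_1,\dots,\xi_t$ of this functional on the trained models are iid standard normal. Keeping the best model achieves $\max_i\xi_i\approx\sqrt{2\ln t}$. By Cauchy–Schwarz, recombination achieves
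$$
L_t=\max_{c\in\mathcal S_t}\langle c,\xi\rangle=\bar\xi+\sqrt{1-1/t}\;\|\xi-\bar\xi\mathbf 1\|,
$$
where $\bar\xi$ is the average of the $\xi_i$. The squared norm is $\chi^2_{t-1}$, so
$$
L_t-\sqrt t\ \Rightarrow\ N(0,1/2).\tag{2}
$$
The best of $T$ retrainings achieves about $\sqrt{2\ln T}$, which recombination matches at $t\approx2\ln T$.

This calculation extrapolates along a direction of improvement. For a general $Q$ there may be no such direction. The good models could form a scattered set, and all $t$ trained models could have the same loss.

### 3.2 The infinite-data regime

We now let $Q$ be arbitrary and suppose that it can be evaluated exactly. The following lemma replaces the unknown search problem with a real-valued Gaussian process of our choosing.

**Lemma 3.1.** *Suppose Assumption 2.1 holds. Let $\mathcal C$ be a menu, and let $(G_c)_{c\in\mathcal C}$ be jointly Gaussian with mean zero, variance one and*
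$$
\mathbb E[G_cG_{c'}]\ge|\langle c,c'\rangle|\qquad\text{for all }c,c'\in\mathcal C.\tag{3}
$$
*Then for every $\pi\in(0,1)$ and every Borel set $A$ with $P(A)\ge\pi$,*
$$
\Pr(X_c\notin A\text{ for all }c\in\mathcal C)\le\Pr\Big(\max_{c\in\mathcal C}G_c\le z_\pi\Big).
$$
*The right side also bounds $\Pr\big(p(\min_{c\in\mathcal C}Q(X_c))>\pi\big)$.*

We want a process that satisfies (3) and has a large maximum. Write each $c\in\mathcal S_t$ as
$$
c=\mathbf 1/t+\sqrt{1-1/t}\;\theta_c,
$$
where $\theta_c$ is a unit vector in $\mathbf 1^\perp\cong\mathbb R^{t-1}$. Let $\Xi$ be a $(t-1)\times(t-1)$ matrix of iid standard normals. Then $W=(\Xi+\Xi^\top)/2$ is a draw from the Gaussian orthogonal ensemble. With an independent standard normal $\xi_0$, define
$$
G_c=\sqrt{\frac{t+1}{2t}}\;\xi_0+\sqrt{\frac{t-1}{2t}}\;\theta_c^\top W\theta_c,\qquad M_t=\max_{c\in\mathcal C_t}G_c.\tag{4}
$$
Condition (3) follows from the inequality $(1+s^2)/2\ge|s|$. The maximum of the quadratic form is essentially the largest eigenvalue of $W$. The law of $M_t$ does not depend on $d$, $P$ or $Q$.

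**Theorem 3.2.** *Under Assumption 2.1, for every $Q$, $t\ge2$ and $\pi\in(0,1)$,*
$$
\Pr\big(p(U_t)>\pi\big)\le\Pr(M_t\le z_\pi).
$$
*As $t\to\infty$,*
$$
M_t-\sqrt t\ \Rightarrow\ N(0,1/2).\tag{5}
$$
*In particular, if $\sqrt t-\sqrt{2\ln T}\to\infty$, the probability that any of $T$ new retrainings has loss below $U_t$ tends to zero, uniformly in $d$, $P$ and $Q$.*

The limits (2) and (5) agree in both location and variance. Linear objectives are therefore asymptotically the hardest ones.

**The stopping rule.** Let $q_t(\alpha)$ be the lower $\alpha$-quantile of $M_t$, and set
$$
\bar p_t(\delta)=\bar\Phi\Big(q_t\Big(\frac{\delta}{t(t-1)}\Big)\Big).
$$

> **Algorithm 1: LDA search with recombination**
>
> **Input:** threshold $\gamma$ and failure probability $\delta$.
>
> Train $X_1$. For $t=2,3,\dots$:
> 1. Train $X_t$.
> 2. Compute $U_t=\min_{c\in\mathcal C_t}Q(X_c)$.
> 3. If $U_t\,\bar p_t(\delta)\le\gamma$, set $\tau=t$ and return a minimizing model.

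**Corollary 3.3.** *Under Assumption 2.1, with probability at least $1-\delta$, we have $p(U_t)\le\bar p_t(\delta)$ for all $t\ge2$, and hence $g(U_\tau)\le\gamma$. For fixed $\delta$, we have $\bar p_t(\delta)\le e^{-(1/2-o(1))t}$. Thus, as $\gamma\to0$, Algorithm 1 always stops within $(2+o(1))\ln(1/\gamma)$ trainings.*

The menu contains the trained models themselves. If Assumption 2.1 fails, the distribution-free bound of Hays et al. on the improvement probability still applies to $U_t$.

**Reducing the number of evaluations.** The menu $\mathcal C_t$ is very large. With a constant factor more trainings, the firm needs little more evaluation than an ordinary search does.

**Proposition 3.4.** *Suppose Assumption 2.1 holds. Let $\eta\in(0,1)$, $N\ge2$ and $t\ge1+16\eta^{-2}\ln N$. There is a menu of size $N$, not depending on $P$ or $Q$, whose best loss $U$ satisfies*
$$
\Pr(p(U)>\pi)\le\Pr\Big(\sqrt\eta\,\xi_0+\sqrt{1-\eta}\,\max_{1\le i\le N}\xi_i\le z_\pi\Big)
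$$
*for all $\pi\in(0,1)$, where the $\xi_i$ are iid standard normal. Hence, for each $a>1$, a search with $\lceil\gamma^{-a}\rceil$ evaluations and $O_a(\log(1/\gamma))$ trainings has failure probability tending to zero as $\gamma\to0$.*

### 3.3 No procedure trains fewer models

Our definition of a procedure allows any finite number of evaluations and any output, inside or outside the span of the trained models. Asymptotically, this freedom does not help.

**Theorem 3.5.** *Every procedure with budget $t\ge2$ satisfies*
$$
\sup_{d,P,Q}\ \Pr\big(g(Q(\hat X))>\gamma\big)\ \ge\ \Pr(L_t\le z_\gamma),
$$
*where $P$ ranges over Gaussian distributions. Consequently, for fixed $\delta$ and $\gamma\to0$,*
$$
\sqrt{t^*(\gamma,\delta)}=z_\gamma+z_\delta/\sqrt2+o(1).
$$

### 3.4 The finite-data regime

We now take the objective (1). Suppose the model $x$ accepts an applicant $v$ when $\langle x,\psi(v)\rangle\ge0$, for a fixed map $\psi$. This covers linear classifiers. It also covers any thresholded score, by letting $x$ be the table of scores minus the threshold.

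The firm holds an iid test set, independent of training, with $n\ge1$ members of the smaller group. Let
$$
\varepsilon_t=C\sqrt{\frac{t+\ln(1/\delta)}{n}}
$$
for a sufficiently large universal constant $C$. Define $\hat Q_t(x)$ to be the test disparity of $x$ if its test error is at most $r_0+\varepsilon_t$, and $1$ otherwise. Put $\hat U_t=\min_{c\in\mathcal C_t}\hat Q_t(X_c)$.

**Theorem 3.6.** *Suppose Assumption 2.1 holds. Run Algorithm 1 with $\hat Q_t$ in place of $Q$ and $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, both of the following hold.*

1. *$g(\hat U_\tau-\varepsilon_\tau)\le\gamma$.*
2. *If $\hat U_\tau<1$, the returned model has population error at most $r_0+2\varepsilon_\tau$ and population disparity at most $\hat U_\tau+\varepsilon_\tau$.*

On this event, any $T$ further retrainings reduce population disparity by at most $2\varepsilon_\tau+\gamma T$ in expectation. The statistical error is paid only once. For fixed $\delta$ it is of order $\sqrt{\log(1/\gamma)/n}$, the same order as the usual bound for comparing $1/\gamma$ separately trained models.

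### 3.5 Beyond Gaussian retraining

**Nearly Gaussian pipelines.** The guarantee tolerates two kinds of departure from Assumption 2.1. In neither case does the firm need to know the approximating Gaussian.

**Proposition 3.7.** *Let $P'$ be Gaussian and $\pi\in(0,1)$.*

*(a) If $P$ has density at most $\Lambda$ with respect to $P'$, then*
$$
\Pr(p(U_t)>\pi)\le\Lambda^t\,\Pr(M_t\le z_{\pi/\Lambda}).
$$
*For fixed $\Lambda<\sqrt e$ and $\delta$, it follows that $O(\log(1/\gamma))$ trainings still suffice.*

*(b) Suppose $X\sim P$ and $X'\sim P'$ can be coupled so that $\Pr(\|X-X'\|>\epsilon)\le\zeta$, in a norm for which $Q$ is 1-Lipschitz. Then*
$$
\Pr\Big(p\big(U_t-(\sqrt t+1)\epsilon\big)>\pi+\zeta\Big)\le\Pr(M_t\le z_\pi)+t\zeta .
$$

**Ensembles of independent components.** Given the training data, a random forest or bagged predictor consists of $k$ independent components. Here no Gaussian approximation is needed. Let $P$ be any product distribution on $\Omega^k$, with $\Omega$ countable. A *crossover* of two ensembles $x,y$ takes each component from either $x$ or $y$. The least Hamming distance from a crossover to a set $A$ is
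$$
d_A(x,y)=\min_{a\in A}\#\{j:a_j\notin\{x_j,y_j\}\}.
$$

**Theorem 3.8.** *If $X,Y$ are independent draws from $P$ and $P(A)>0$, then*
$$
\mathbb E\,2^{d_A(X,Y)}\le1/P(A).
$$
*Consequently, if replacing one component changes $Q$ by at most $b$, the loss $U$ of the best crossover satisfies*
$$
\Pr\Big(p\big(U-b\log_2\tfrac1{\gamma\delta}\big)>\gamma\Big)\le\delta .
$$

Suppose, for example, that an applicant is accepted with probability equal to the ensemble's vote share. Then $b\le2/k$ for the selection rate gap. Two forests match the best of $T$ up to $O(\log(T)/k)$, whereas the gain from retraining $T$ times can be of order $\sqrt{\log(T)/k}$. The theorem does not bound the cost of finding the best of the $2^k$ crossovers.

**Convex objectives.** If the objective is smooth and convex, light tails suffice, and the search becomes a convex program in $t$ variables.

**Theorem 3.9.** *Let $P$ have mean $\mu$ and covariance $\Sigma$, and suppose that $\mathbb E\,e^{\langle u,X-\mu\rangle}\le e^{K^2u^\top\Sigma u/2}$ for all $u$. Let $F:\mathbb R^d\to\mathbb R$ be convex with $\beta$-Lipschitz gradient. Then for even $t$ and iid $X'_1,\dots,X'_T\sim P$,*
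$$
\mathbb E\inf_{\sum_ic_i=1}F(X_c)\ \le\ \mathbb E\min_{i\le T}F(X'_i)+\beta\operatorname{tr}(\Sigma)\,\frac{1+64K^6\ln T}{t}.
$$

For example, $F$ may be squared or logistic loss plus a multiple of the signed gap in mean scores. The error term does not depend on that multiple.

## 4 Discussion

Whether a search is sufficient depends on what the firm does with the models it trains. In the Gaussian setting, the same training runs support either a certificate of order $1/t$ or one of order $e^{-(1/2-o(1))t}$. A firm can use this to rule out far longer searches than it could afford. A challenger can use it too: a firm that stopped correctly under a selection rule may already hold the ingredients of a much better model.

Our results have three main limits. First, the exponential certificate depends on the tails of the retraining distribution, which a few runs cannot verify. The assumption must be justified from the structure of the pipeline, and a central limit theorem alone does not justify a figure such as $10^{-9}$. Second, for general objectives we save training but not evaluation. Third, the benchmark is further retraining of the same pipeline, as in Hays et al., and the certificate says nothing about other pipelines.

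We have not run experiments. It would be useful to measure how much of the predicted gain appears in credit and employment models. It also remains open which objectives are exactly hardest for finite $t$.

## References

Amelunxen, D., Lotz, M., McCoy, M., and Tropp, J. (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3.

Arnold, D. (2006). Weighted multirecombination evolution strategies. *Theoretical Computer Science*, 361.

Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

Black, E., Koepke, J. L., Kim, P., Barocas, S., and Hsu, M. (2024). Less discriminatory algorithms. *Georgetown Law Journal*, 113.

Black, E., Raghavan, M., and Barocas, S. (2022). Model multiplicity: Opportunities, concerns, and solutions. *FAccT*.

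Blum, A. and Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae*, 201.

Gillis, T., Meursault, V., and Ustun, B. (2024). Operationalizing the search for less discriminatory alternatives in fair lending. *FAccT*.

Hays, C., Laufer, B., Barocas, S., and Raghavan, M. (2025). Statistical guarantees in the search for less discriminatory algorithms. arXiv:2512.23943.

Hu, L. Y. (2000). Gradual deformation and iterative calibration of Gaussian-related stochastic models. *Mathematical Geology*, 32.

Hu, L. Y. (2002). Combination of dependent realizations within the gradual deformation method. *Mathematical Geology*, 34.

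Isaksson, M. and Mossel, E. (2012). Maximally stable Gaussian partitions with discrete applications. *Israel Journal of Mathematics*, 189.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.

Lee, J., Xiao, L., Schoenholz, S., Bahri, Y., Novak, R., Sohl-Dickstein, J., and Pennington, J. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*.

Liu, Y., Molinari, F., and Velez, A. (2026). Identification and inference for algorithmic frontiers with selective labels. arXiv:2606.14977.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. *Journal of the European Mathematical Society*, 17.

Murray, I., Adams, R., and MacKay, D. (2010). Elliptical slice sampling. *AISTATS*.

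Neeman, J. (2014). A multidimensional version of noise stability. *Electronic Communications in Probability*, 19.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81.

Tracy, C. and Widom, H. (1996). On orthogonal and symplectic matrix ensembles. *Communications in Mathematical Physics*, 177.

## Appendix A. Deferred proofs

We use four standard results.

* **(F1)** For the $m\times m$ matrix $W$ of Section 3.2, $m^{1/6}(\lambda_{\max}(W)-\sqrt{2m})$ converges in distribution (Tracy and Widom, 1996).
* **(F2)** A 1-Lipschitz function of a standard Gaussian vector falls at least $s$ below its median with probability at most $e^{-s^2/2}$ (Boucheron et al., 2013, Chapter 10).
* **(F3)** If $\theta$ is uniform on the unit sphere of $\mathbb R^m$, then $\Pr(|\theta_1|>s)\le2e^{-ms^2/2}$ (Ball, 1997).
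* **(F4)** For a class of VC dimension at most $t$ and $n$ iid observations, with probability at least $1-\alpha$ all empirical frequencies are within $C_0\sqrt{(t+\ln(1/\alpha))/n}$ of their means, where $C_0$ is universal (Boucheron et al., 2013, Chapters 6 and 13).

### A.1 Deferred proofs for Section 3.2

**Proof of Lemma 3.1.** We reduce the claim to an inequality for smooth functions, compute a Hessian, and apply Itô's formula.

*Step 1: Reduction.* Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$, and write $X_l=\mu+\Sigma^{1/2}Z_l$ with $Z_l$ iid from $\nu$. List the menu as $c^1,\dots,c^N$, and put
$$
Y_i=\sum_lc^i_lZ_l,\qquad \rho_{ij}=\langle c^i,c^j\rangle,\qquad G_i=G_{c^i},\qquad\kappa_{ij}=\mathbb E[G_iG_j].
$$
Then $Y_i\sim\nu$ and $X_{c^i}=\mu+\Sigma^{1/2}Y_i$. The set $B=\{y:\mu+\Sigma^{1/2}y\notin A\}$ has $\nu(B)\le1-\pi$.

For $a\in\mathbb R^N$ and $x\in[0,1]^N$, define
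$$
H(a)=\Pr(G_i\le a_i\ \forall i),\qquad J(x)=\Pr(\Phi(G_i)\le x_i\ \forall i),\qquad \Psi(x)=\Big(1-\sum_i(1-x_i)\Big)^+.
$$
Each $\Phi(G_i)$ is uniform. So $J$ is non-decreasing and 1-Lipschitz in each coordinate, and $J\ge\Psi$ by a union bound. We will show that every measurable $f:\mathbb R^d\to[0,1]$, with mean $\bar f=\int f\,d\nu$, satisfies
$$
\mathbb E\,\Psi\big(f(Y_1),\dots,f(Y_N)\big)\le J(\bar f,\dots,\bar f).\tag{6}
$$
For $f=\mathbf 1_B$, the left side is $\Pr(Y_i\in B\ \forall i)$ and the right side is at most $\Pr(\max_iG_i\le z_\pi)$. This gives the first claim.

Both sides of (6) are continuous in $f$ with respect to $L^1(\nu)$. We may therefore assume that $f$ is smooth, has bounded derivatives, and takes values in a compact subinterval of $(0,1)$.

We prove (6) for arbitrary unit vectors $c^i$, in any dimension, with $|\rho_{ij}|\le\kappa_{ij}$. This lets us assume that $\kappa$ is nonsingular. Indeed, replace $c^i$ by $(\sqrt{1-\epsilon}\,c^i,\sqrt\epsilon\,e_i)\in\mathbb R^{t+N}$ and $\kappa$ by $(1-\epsilon)\kappa+\epsilon I$. The hypothesis is preserved. As $\epsilon\to0$, the left side of (6) converges by continuity of $f$. The upper limit of the right side is at most its original value, since it is the probability of a closed orthant.

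*Step 2: The Hessian of $J$.* Since $\kappa$ is nonsingular, $H$ is smooth. For $i\ne j$, the mixed derivative $H_{ij}$ is an integral of a density, so $H_{ij}\ge0$. Write $a_i=\Phi^{-1}(x_i)$ and $\varphi_i=\varphi(a_i)$, so that $J(x)=H(a)$. The variables $G_j-\kappa_{ij}G_i$ are independent of $G_i$. Therefore
$$
\frac{\partial J}{\partial x_i}=\frac{H_i(a)}{\varphi_i}=\Pr\big(G_j-\kappa_{ij}G_i\le a_j-\kappa_{ij}a_i\ \ \forall j\ne i\big).
$$
For $j\neq i$, the derivative of this expression in $a_j$ is $H_{ij}/\varphi_i$. The expression depends on $a$ only through the differences $a_j-\kappa_{ij}a_i$, so its derivative in $a_i$ is $-\sum_{j\ne i}\kappa_{ij}H_{ij}/\varphi_i$. Hence
$$
J_{ij}=\frac{H_{ij}}{\varphi_i\varphi_j}\quad(i\ne j),\qquad J_{ii}=-\sum_{j\ne i}\frac{\kappa_{ij}H_{ij}}{\varphi_i^2}.\tag{7}
$$

*Step 3: Interpolation.* Realize each $Z_l$ as the value at time 1 of an independent standard Brownian motion $Z_l(s)$. Let $\mathcal F_s$ be their joint filtration, and set
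$$
Y_i(s)=\sum_lc^i_lZ_l(s),\qquad x_i(s)=\mathbb E[f(Y_i(1))\mid\mathcal F_s].
$$
Then $dx_i=\langle v_i,dY_i\rangle$, where $v_i(s)=\mathbb E[\nabla f(Y_i(1))\mid\mathcal F_s]$ is bounded. Thus $d[x_i,x_j]=\rho_{ij}\langle v_i,v_j\rangle\,ds$.

Put $w_i=v_i/\varphi_i$. By Itô's formula and (7), twice the drift of $J(x(s))$ is
$$
\sum_{i,j}J_{ij}\rho_{ij}\langle v_i,v_j\rangle=\sum_{i<j}H_{ij}\Big(2\rho_{ij}\langle w_i,w_j\rangle-\kappa_{ij}\big(\|w_i\|^2+\|w_j\|^2\big)\Big).
$$
Each term is non-positive, because $H_{ij}\ge0$ and $|\rho_{ij}|\le\kappa_{ij}$. The process $x(s)$ stays in a compact subset of $(0,1)^N$, so the stochastic integral has mean zero. Hence
$$
\mathbb E\,\Psi(x(1))\le\mathbb E\,J(x(1))\le J(x(0)),
$$
which is (6).

*Step 4: The improvement probability.* Let $u_\pi=\inf\{u:\Pr(Q(X)\le u)\ge\pi\}$ and $A_\pi=\{x:Q(x)\le u_\pi\}$. For any distribution $P$,
$$
P(A_\pi)\ge\pi\qquad\text{and}\qquad p(u_\pi)\le\pi.\tag{8}
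$$
If some $X_c$ lies in $A_\pi$, then $p(\min_cQ(X_c))\le\pi$. Applying the first claim to $A_\pi$ completes the proof. ∎

**Proof of Theorem 3.2.** Let $s=\langle\theta_c,\theta_{c'}\rangle$. Since $\theta^\top W\theta=\sum_{i,j}\Xi_{ij}\theta_i\theta_j$, the quadratic forms at $\theta_c$ and $\theta_{c'}$ have covariance $s^2$. So the process (4) has variance one, and
$$
\mathbb E[G_cG_{c'}]=\frac1t+\Big(1-\frac1t\Big)\frac{1+s^2}{2}\ \ge\ \Big|\frac1t+\Big(1-\frac1t\Big)s\Big|=|\langle c,c'\rangle|.
$$
Lemma 3.1 gives the first claim.

Let $v$ be a top unit eigenvector of $W$. Some $c\in\mathcal C_t$ has $\|\theta_c-v\|^2\le2/t^2$, and hence $1-\langle\theta_c,v\rangle^2\le2/t^2$. Therefore
$$
0\le\lambda_{\max}(W)-\max_{c\in\mathcal C_t}\theta_c^\top W\theta_c\le4\|W\|/t^2 .
$$
By (F1), applied to $W$ and $-W$, the maximum equals $\sqrt{2(t-1)}+o_P(1)$. Substituting into (4) gives
$$
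M_t=\frac{t-1}{\sqrt t}+\frac{\xi_0}{\sqrt2}+o_P(1),
$$
which proves (5).

Finally, put $h=(\sqrt t-\sqrt{2\ln T})/2$ and $\pi=\bar\Phi(\sqrt{2\ln T}+h)$. For $h\ge0$ we have $\pi\le e^{-h^2/2}/T$. The probability that one of $T$ new models beats $U_t$ is at most
$$
\Pr(p(U_t)>\pi)+T\pi\le\Pr(M_t\le\sqrt t-h)+e^{-h^2/2}.
$$
This tends to zero as $h\to\infty$. ∎

**Proof of Corollary 3.3.** Because of the term $\xi_0$, the law of $M_t$ is continuous. Theorem 3.2 thus gives $\Pr(p(U_t)>\bar p_t(\delta))\le\delta/(t(t-1))$. These bounds sum to $\delta$ over $t\ge2$. Outside the union of these events, $g(U_\tau)\le U_\tau\bar p_\tau(\delta)\le\gamma$.

The variable $M_t$ is a maximum of unit-variance linear forms in independent standard normals, so it is 1-Lipschitz in them. Its median is $\sqrt t+o(1)$ by (5). By (F2),
$$
\Pr(M_t\le z)\le\exp\Big(-\tfrac12\big(\sqrt t-z-o(1)\big)_+^2\Big),\tag{9}
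$$
where the $o(1)$ term depends only on $t$. So the quantile defining $\bar p_t(\delta)$ is at least $\sqrt t-\sqrt{2\ln(t^2/\delta)}-o(1)$. The bound $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$ gives the stated rate. The bound on $\tau$ follows because $U_t\le1$. ∎

**Proof of Proposition 3.4.** Draw $N$ independent uniform unit vectors in $\mathbf 1^\perp$. By (F3), the probability that some pair has absolute inner product above $\eta/2$ is at most
$$
N(N-1)e^{-(t-1)\eta^2/8}<1.
$$
Fix a draw with no such pair. Since $1/t\le\eta/2$, the corresponding weights satisfy $|\langle c,c'\rangle|\le\eta$ for $c\ne c'$. Apply Lemma 3.1 with $G_i=\sqrt\eta\,\xi_0+\sqrt{1-\eta}\,\xi_i$.

For the last claim, choose $\eta$ with $a(1-\eta)>1$, and take $N=\lceil\gamma^{-a}\rceil$ and $\pi=\gamma$. The bound tends to zero because $\max_i\xi_i/\sqrt{2\ln N}\to1$ in probability and $z_\gamma\le\sqrt{2\ln(1/\gamma)}$. ∎

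### A.2 Deferred proof for Section 3.3

**Proof of Theorem 3.5.** We construct a random instance on which only combinations of the trained models can succeed.

*The instance.* Fix $z<z_\gamma$ and $\eta>0$. For $D\ge t$, let
$$
E=\{y\in\mathbb R^D:\ y_1>z,\ \|y\|^2\le(1+\eta)D\}.
$$
As $D\to\infty$, the standard Gaussian measure of $E$ tends to $\bar\Phi(z)>\gamma$. Take $D$ large enough that this measure exceeds $\gamma$.

Let $d=D+2$, and let $O$ be a uniformly random orthogonal $d\times d$ matrix. Given $O$, let $P$ be the law of $O(Z,1,0)$, where $Z$ is standard Gaussian in $\mathbb R^D$. Set $Q(x)=0$ if $x=O(y,1,0)$ for some $y\in E$, and $Q(x)=1$ otherwise. Then $g(1)>\gamma$, so the procedure fails unless $Q(\hat X)=0$.

*Points outside the span do not help.* Write $X_i=O(Z_i,1,0)$ and $V=\operatorname{span}(X_1,\dots,X_t)$. Let $\mathcal G$ be the $\sigma$-field generated by the $Z_i$, the $X_i$ and the procedure's internal randomness. We have
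$$
Q\Big(\sum_ic_iX_i\Big)=0\iff\sum_ic_i=1\ \text{ and }\ \sum_ic_iZ_i\in E.\tag{10}
$$
So $\mathcal G$ determines the function $Q_0$ that equals $Q$ on $V$ and $1$ elsewhere.

Run the procedure with $Q_0$ in place of $Q$. Its queries and output form an at most countable family of $\mathcal G$-measurable points. Given $\mathcal G$, the vector $Oe_d$ is uniform on the unit sphere of $V^\perp$. Almost surely, then, each of these points that lies outside $V$ has nonzero inner product with $Oe_d$. Every zero of $Q$ is orthogonal to $Oe_d$, so $Q=1$ at all such points.

The runs with $Q_0$ and $Q$ therefore coincide almost surely. In particular, success requires a vector $c$ satisfying the right side of (10).

*Points inside the span.* As $D\to\infty$, the Gram matrix of $Z_1,\dots,Z_t$, divided by $D$, tends to the identity in probability. With probability tending to one,
$$
\Big\|\sum_ic_iZ_i\Big\|^2\ge\frac{D\|c\|^2}{1+\eta}\qquad\text{for all }c.
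$$
On this event, (10) forces $\|c\|\le1+\eta$. Let $\xi_i$ be the first coordinate of $Z_i$. Success then requires
$$
z<\langle c,\xi\rangle\le\bar\xi+\sqrt{(1+\eta)^2-1/t}\;\|\xi-\bar\xi\mathbf 1\|.
$$
The worst-case failure probability is at least its average over $O$. Let $D\to\infty$, then $\eta\downarrow0$ and $z\uparrow z_\gamma$. Since $L_t$ has a continuous law, this proves the first claim.

*The value of $t^*$.* A sufficient budget $t\ge2$ must satisfy $\Pr(L_t\le z_\gamma)\le\delta$. In particular, $t^*\to\infty$ as $\gamma\to0$. Conversely, since $g(U_t)\le p(U_t)$, Theorem 3.2 shows that a budget $t$ is sufficient if $\Pr(M_t\le z_\gamma)\le\delta$.

By (2) and (5), both probabilities equal
$$
\Phi\big(\sqrt2\,(z_\gamma-\sqrt t)\big)+o(1)
$$
as $t\to\infty$. The error is uniform in $\gamma$ because the limiting distribution function is continuous. Solving for $\sqrt t$, and noting that $\sqrt{t+1}-\sqrt t\to0$, gives the formula. ∎

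### A.3 Deferred proof for Section 3.4

**Proof of Theorem 3.6.** Condition on the trained models. The classifiers $X_c$, for $c\in\mathbb R^t$, are homogeneous halfspaces in the $t$ features $\langle X_i,\psi(v)\rangle$. These classifiers and their error indicators have VC dimension at most $t$.

Apply (F4) with $\alpha=\delta/(6t(t-1))$ to the error rate and, conditionally on group membership, to each group's selection rate. For $C$ large enough, with probability at least $1-\delta/2$, every test error and test disparity is within $\varepsilon_t$ of its population value, for all $t\ge2$ and $c\in\mathcal C_t$. The second claim holds on this event.

On the same event, $\hat Q_t(X_c)\le Q(X_c)+\varepsilon_t$. Indeed, if $R(X_c)\le r_0$, then $X_c$ passes the empirical accuracy check, and otherwise $Q(X_c)=1$. Hence $\hat U_t-\varepsilon_t\le U_t$.

By Corollary 3.3, with probability at least $1-\delta/2$ we also have $p(U_t)\le\bar p_t(\delta/2)$ for all $t$. When both events hold,
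$$
g(\hat U_\tau-\varepsilon_\tau)\le\hat U_\tau\,p(U_\tau)\le\hat U_\tau\,\bar p_\tau(\delta/2)\le\gamma.\qquad∎
$$

### A.4 Deferred proofs for Section 3.5

**Proof of Proposition 3.7.** (a) The set $A_\pi$ in (8) has $P'(A_\pi)\ge\pi/\Lambda$. Also, $P^{\otimes t}\le\Lambda^t(P')^{\otimes t}$. Applying Lemma 3.1 under $P'$, with the process (4), gives the inequality.

Now take $\pi=\gamma$ and $t=\lceil C_1z_{\gamma/\Lambda}^2\rceil$, where $C_1>1$ satisfies $(1-C_1^{-1/2})^2>2\ln\Lambda$. Such a constant exists when $\Lambda<\sqrt e$. By (9), the bound tends to zero as $\gamma\to0$.

(b) Couple the $t$ draws independently, and let $U'_t$ and $p'$ refer to the Gaussian draws. With probability at least $1-t\zeta$, every $c\in\mathcal S_t$ satisfies
$$
\|X_c-X'_c\|\le\epsilon\sum_i|c_i|\le\epsilon\sqrt t .
$$
On this event, $U_t-\epsilon\sqrt t\le U'_t$. The coupling also gives $p(u-\epsilon)\le p'(u)+\zeta$ for all $u$. Apply Theorem 3.2 to $p'(U'_t)$. ∎

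**Proof of Theorem 3.8.** We use the induction scheme of Talagrand (1995). We first show that if $f,f'$ are iid with values in $[1/2,1]$ and mean $m$, then
$$
\mathbb E\,\frac1{\max(f,f')}\le\frac1m.\tag{11}
$$
Let $\Gamma=|1/f-1/f'|$. The left side of (11) equals $\mathbb E[1/f]-\mathbb E[\Gamma]/2$. Since $|f-f'|\le1/2\le m$,
$$
m\,\mathbb E[1/f]-1=\tfrac12\mathbb E\big[|f-f'|\,\Gamma\big]\le\tfrac m2\,\mathbb E[\Gamma].
$$
Rearranging gives (11).

Discard zero-probability values from each coordinate, and induct on $k$. The case $k=0$ is trivial. For the inductive step, let $A_w=\{a:(a,w)\in A\}$ and $B=\bigcup_wA_w$, and let $\tilde P$ be the law of the first $k-1$ components. With the convention $d_\varnothing=\infty$,
$$
d_A\big((x,w),(y,w')\big)\le\min\big\{d_{A_w}(x,y),\ d_{A_{w'}}(x,y),\ 1+d_B(x,y)\big\}.
$$
Put $f(w)=\max\{\tilde P(A_w)/\tilde P(B),\,1/2\}$. By the inductive hypothesis,
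$$
\mathbb E\big[2^{d_A}\mid w,w'\big]\le\frac1{\tilde P(B)\max\{f(w),f(w')\}}.
$$
Since $\mathbb E f\ge P(A)/\tilde P(B)$, inequality (11) completes the induction.

For the second claim, take $A=A_\gamma$ from (8). By Markov's inequality, $d_A\le\log_2(1/(\gamma\delta))$ with probability at least $1-\delta$. In that case $U-b\log_2(1/(\gamma\delta))\le u_\gamma$, and $p(u_\gamma)\le\gamma$. ∎

**Proof of Theorem 3.9.** We use Maurey's sampling argument (Pisier, 1981). Let $m$ be the mean of the model that minimizes $F$ among $X'_1,\dots,X'_T$. By Jensen's inequality, $F(m)\le\mathbb E\min_iF(X'_i)$.

For every $u$, the sub-Gaussian maximal inequality gives
$$
\langle u,m-\mu\rangle\le\mathbb E\max_{i\le T}\langle u,X'_i-\mu\rangle\le K\sqrt{2\ln T\cdot u^\top\Sigma u}.
$$
So $m-\mu$ is orthogonal to the kernel of $\Sigma$, and we can write $m-\mu=\Sigma u_0$. Taking $u=u_0$ gives $u_0^\top\Sigma u_0\le2K^2\ln T$.

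Let $D_j=(X_{2j-1}-X_{2j})/\sqrt2$, and define
$$
\hat m=\frac1t\sum_{i=1}^tX_i+\frac2t\sum_{j=1}^{t/2}\langle u_0,D_j\rangle D_j .
$$
This is a combination of $X_1,\dots,X_t$ whose weights sum to one, and $\mathbb E\hat m=\mu+\Sigma u_0=m$.

Each $D_j$ satisfies the same sub-Gaussian bound as $X-\mu$. Integrating its tail gives $\mathbb E\langle u,D_j\rangle^4\le16K^4(u^\top\Sigma u)^2$. By Cauchy–Schwarz in each coordinate,
$$
\mathbb E\big[\langle u_0,D_j\rangle^2\|D_j\|^2\big]\le16K^4\,(u_0^\top\Sigma u_0)\operatorname{tr}\Sigma\le32K^6\ln T\,\operatorname{tr}\Sigma .
$$
Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ on the two centered sums, we obtain
$$
\mathbb E\|\hat m-m\|^2\le\frac{(2+128K^6\ln T)\operatorname{tr}\Sigma}{t}.
$$
Smoothness and unbiasedness give $\mathbb E F(\hat m)\le F(m)+\frac\beta2\mathbb E\|\hat m-m\|^2$, which completes the proof. ∎
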